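# Deep Linear Networks Reach Rank-$p$ Periodic Oscillations from Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Kwon, Wang, Ravishankar and Qu showed that gradient descent (GD) on deep matrix factorization has, beyond the edge of stability (EOS), a two-period orbit in which exactly the top $p$ singular values oscillate. Their theorem concerns aligned, balanced networks and does not show that the orbit attracts. For every depth $L\ge3$, we prove that GD converges to this oscillation from small random initialization, with probability tending to one, whenever the orbit is linearly stable and the learning rate avoids finitely many values. For even depth, positive semidefinite targets and transposition-symmetric initialization, we prove stability for every $p$, in a range of normalized learning rates that depends only on the depth. For unrestricted initialization we prove it in two regimes with $p=1$. We also show that oscillation aligns the singular vectors exponentially well. As a result, even when the singular vectors are unstable, GD from Gaussian initialization of scale $\alpha$ follows the rank-$p$ orbit for $\Omega(\alpha^{2-L})$ steps with probability bounded away from zero.

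## 1 Introduction

GD with learning rate $\eta$ is unstable at a minimum whose sharpness exceeds $2/\eta$. Neural networks are nevertheless often trained at or beyond this threshold [3]. Deep linear networks (DLNs) are a setting in which the resulting oscillations can be described exactly.

Let $\sigma_1>\sigma_2>\cdots$ be the singular values of the target, and put $S_i=L\sigma_i^{2-2/L}$. The main theorem of Ghosh et al. [4] gives, for a range of learning rates between $2/S_p$ and $2/S_{p+1}$, a two-period orbit that oscillates in the top $p$ singular directions and fits the others exactly. Its proof finds the orbit among networks whose singular vectors are aligned with the target and whose layers are balanced. The authors leave open both the dynamics before balancing and the emergence of alignment.

Later convergence theorems concern $p=1$. Moon [11] treats rank-one targets at depth two. MacDonald and Vidal [10] treat any depth, for full-rank targets, initializations near a flattest minimum, and $\eta$ slightly above $2/S_1$. Our contributions are as follows.

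- **Convergence from random initialization.** If the rank-$p$ orbit is linearly stable, GD converges to the rank-$p$ oscillation from small initializations that are neither aligned nor balanced. The target may have any rank.
- **Stability for every $p$.** We verify stability for transposition-symmetric networks, a class containing the balanced initialization of [4]. The range of learning rates is independent of the dimension and of all spectral gaps, so arbitrarily many modes can oscillate.
- **Alignment caused by oscillation.** While one mode oscillates and the next is still small, their misalignment decays exponentially. This gives a lower bound on the lifetime of the orbit that requires no stability of the singular vectors.

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Notation and Problem Setup

**Notation.** A network is a tuple $\theta=(W_1,\dots,W_L)$ of $d\times d$ matrices, with $L\ge3$. We write $W_{L:1}=W_L\cdots W_1$, and $|\cdot|$ is the Euclidean norm. The *diagonal network* $[w_1,\dots,w_d]$ has every layer equal to $\operatorname{diag}(w_1,\dots,w_d)$. The symbol $\oplus$ denotes a layerwise direct sum, and a subscript $+$ denotes the next iterate. Constants $c,C>0$ and $\lambda\in(0,1)$ may change between occurrences.

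**Deep Matrix Factorization Loss.** Let $M=\sum_{i\le r}\sigma_iu_iv_i^\top$ with $\sigma_1>\dots>\sigma_r>0$, and put $\sigma_j=0$ for $j>r$. The loss is
$$f(\theta)=\tfrac12|W_{L:1}-M|^2 .$$
After rotating the input and output, we may take $M$ diagonal. Deleting leading coordinates gives a *reduced problem*, whose loss and GD map we denote by $\tilde f$ and $\tilde F$.

**Optimization.** GD iterates $F(\theta)=\theta-\eta\nabla f(\theta)$. Set
$$\kappa_i=\eta S_i/2,\qquad p=\#\{i:\kappa_i>1\}.$$
Training is beyond the EOS when $p\ge1$.

**Initialization.** We take $\theta_0=\alpha\Xi$, where $\Xi$ has a density, for example a Gaussian one, on one of the following spaces $\mathcal P$.

- *Untied:* $\mathcal P$ is the space of all networks.
- *Tied:* $L$ is even, $M$ is symmetric positive semidefinite, and $\mathcal P=\{\theta:W_{L+1-\ell}=W_\ell^\top\text{ for all }\ell\}$.

Reversing and transposing the layers preserves $f$ when $M$ is symmetric. Hence ordinary GD preserves the tied space, and tying restricts only the initialization. Volumes and derivatives are taken within $\mathcal P$. The relevant time scale is
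$$T=\frac1{\eta\alpha^{L-2}}.$$

**Gauge.** The map $F$ commutes with $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^\top$, where the $O_\ell$ are orthogonal and $O_0=O_L=I$. In the tied case we require $O_{L-\ell}=O_\ell$. We call these maps *gauge transformations*, and the tangent vectors to their orbits *gauge directions*.

## 3 Periodic Subspace Oscillations Without Alignment or Balancing

### 3.1 Assumptions and Analytical Tools

#### 3.1.1 Two-Cycles and Their Stability

On diagonal networks, $F$ acts coordinatewise by
$$\phi_i(w)=w+\eta w^{L-1}(\sigma_i-w^L).$$
For $i\le j$, let $\mathcal V_{ij}\subset\mathcal P$ consist of the perturbations supported on the entries $(i,j)$ and $(j,i)$ of the layers. At a diagonal network, $DF$ preserves each $\mathcal V_{ij}$. This follows because $f$ is invariant under sign changes of coordinates and is separable on diagonal matrices.

**Lemma 1 (Scalar Two-Cycles).** *Let $i\le r$.*

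*(a) If $\kappa_i<1$, every orbit of $\phi_i$ starting in $(0,\sigma_i^{1/L})$ converges to $\sigma_i^{1/L}$.*

*(b) If $\kappa_i>1$, then $\phi_i$ has exactly one positive two-cycle $\rho_i^-<\sigma_i^{1/L}<\rho_i^+$. Its multiplier $\mu(\kappa_i)=\phi_i'(\rho_i^-)\phi_i'(\rho_i^+)$ depends only on $\kappa_i$ and $L$, and $\mu(\kappa)=1-8(\kappa-1)+o(\kappa-1)$.*

*(c) If also $|\mu(\kappa_i)|<1$, then $\kappa_i<\min(5,L)/2$. Every orbit starting in $(0,\sigma_i^{1/L})$ either lands on $\sigma_i^{1/L}$ or converges to the cycle.*

*(d) Under (c), there is an explicit $\gamma_i>0$ with the following property. At a diagonal network with $w_i=\rho_i^\pm$ and $w_j=0$ for $j>i$, the spectral radius of $D(F^2)$ on $\bigoplus_{j\ge i}\mathcal V_{ij}$, modulo gauge directions, is at most $e^{-2\gamma_i}$.*

The $\rho_i^\pm$ are the roots in [4, Theorem 1], once the factor $\eta L$ in the equation there is replaced by $\eta$, as the layerwise update requires.

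For $0\le k\le r$, let $\mathcal C_k$ be the set of gauge copies of the diagonal networks with
$$w_i\in\{\rho_i^-,\rho_i^+\}\ \ (i\le\min(k,p)),\qquad w_i=\sigma_i^{1/L}\ \ (p<i\le k),\qquad w_i=0\ \ (i>k).$$
Every point of $\mathcal C_k$ is fixed by $F^2$. The set $\mathcal C_r$ consists of the rank-$p$ orbits of [4].

**Assumption 1.** We have $|\mu(\kappa_i)|<1$ for $i\le p$. Moreover, $\eta$ is *nonexceptional*: no $\kappa_i$ equals $1$, and $\eta\sigma_i^{1-2/L}(\sigma_i+\sigma_j)\ne1$ whenever $i\le p$ and $i<j$.

Only finitely many learning rates are exceptional. A condition on $\mu$ is unavoidable, since a cycle with $|\mu|>1$ repels even diagonal networks.

**Assumption 2.** At each diagonal point of $\mathcal C_r$, and for all $i\le p$ and $j>i$, the map $D(F^2)$ has spectral radius less than $1$ on $\mathcal V_{ij}$ modulo gauge directions.

This condition involves finitely many explicit matrices of size at most $2L$.

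#### 3.1.2 Escape Times

Near the origin, $\theta_t/\alpha$ approximates, at time $t/T$, the flow
$$\dot\Xi=\nabla h(\Xi),\qquad h(\theta)=\langle M,W_{L:1}\rangle. \tag{1}$$

**Proposition 1 (Successive Blow-Up).** *There is an open set $\mathcal G\subset\mathcal P$ of full measure such that, for $\Xi\in\mathcal G$ and up to gauge, the flow (1) blows up in the direction $[1,0,\dots,0]$ at a finite time $\tau_1$. The remaining block converges to a limit $\tilde\Xi$, which lies in the corresponding set for the reduced problem. Setting $\tau_{k+1}(\Xi)=\tau_1(\Xi)+\tau_k(\tilde\Xi)$ gives continuous functions $0<\tau_1<\dots<\tau_r$ on $\mathcal G$. Every increasing positive sequence is attained.*

The remaining block is defined precisely in Appendix B.3. We put $\tau_0=0$ and $\tau_{r+1}=\infty$.

### 3.2 Main Results

**Theorem 1 (Convergence to Rank-$p$ Periodic Subspace Oscillations).** *Let $p\ge1$, and suppose that Assumptions 1 and 2 hold. With probability tending to one as $\alpha\to0$, GD converges to a two-period orbit, and*
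$$W_{L:1}(t)-\Bigg(\underbrace{\sum_{i\le p}\rho_i(t)^L\,u_iv_i^\top}_{\text{oscillating}}+\underbrace{\sum_{p<i\le r}\sigma_iu_iv_i^\top}_{\text{stationary}}\Bigg)\longrightarrow0\qquad(t\to\infty), \tag{2}$$
*where $\rho_i(t)$ alternates between $\rho_i^-$ and $\rho_i^+$.*

*Both assumptions hold for every nonexceptional $\eta$ in each of the following cases. The positive constants depend only on their subscripts.*

*(a) The initialization is tied and $\kappa_1\le1+\varepsilon_L$. Here $d$, $r$, $p$ and the spectral gaps are arbitrary.*

*(b) The initialization is untied or tied, $\sigma_2\le\beta\sigma_1$ for some $\beta<1$, and $\kappa_1\le1+\varepsilon_{L,\beta}$.*

*(c) The initialization is untied or tied, $|\mu(\kappa_1)|<1$, and $\sigma_2\le\beta_{L,\kappa_1}\sigma_1$.*

In case (a), the decomposition of [4] is the limit of training from random, misaligned weights for every $p$. Cases (b) and (c) have $p=1$. Case (b) gives convergence from random initialization in the regime studied locally in [10], and it allows low-rank targets. Case (c) is not confined to a neighborhood of the threshold. For rank-one targets it covers the whole range in which the scalar cycle is linearly stable.

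The second theorem drops Assumption 2. Let $e^{2\Gamma}$ be the maximum of $1$ and the spectral radii of $D(F^2)$ on $\bigcup_k\mathcal C_k$. Define
$$\tau_*=\min_{1\le i\le\min(p,r-1)}\Big\{\tau_{i+1}+\frac{\gamma_i}{\Gamma}(\tau_{i+1}-\tau_i)\Big\},$$
with $\tau_*=\infty$ if $\Gamma=0$ or the index set is empty.

**Theorem 2 (Lifetime of the Oscillations).** *Suppose that Assumption 1 holds, and fix $\epsilon>0$. With probability tending to one as $\alpha\to0$, for all $0\le k\le r$,*
$$\operatorname{dist}(\theta_t,\mathcal C_k)\le\epsilon\quad\text{whenever}\quad\tau_k+\epsilon\le t/T\le\min(\tau_{k+1},\tau_*,1/\epsilon)-\epsilon.$$
*The event $\{\tau_r<\tau_*\}$ does not depend on $\alpha$. It has probability one if $r\le2$ or $\Gamma=0$. It has positive probability for every target if the density of $\Xi$ is positive.*

On this event, the decomposition (2) holds to any fixed accuracy for $\Omega(\alpha^{2-L})$ steps, which is the order of the whole training time. This applies to untied Gaussian initialization for every $p$.

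The formula for $\tau_*$ reflects the mechanism. Between $\tau_i$ and $\tau_{i+1}$, the oscillation of mode $i$ reduces its misalignment at rate $\gamma_i$. A later instability can undo this only at rate $\Gamma$.

## 4 Conclusion and Limitations

We showed that the rank-$p$ oscillations of deep matrix factorization are reached from random initialization, and that GD itself produces the alignment assumed in [4].

The constants in Theorem 1(a)–(c) are not explicit, and we do not quantify how small $\alpha$ must be. We have not shown that tied networks satisfy Assumption 2 throughout the range of Assumption 1. For untied networks with $p\ge2$, the cancellation used in Appendix B.2 is absent. There we claim only the finite window of Theorem 2, and nothing after $\tau_*$. Depth two is excluded because its escape from the origin is exponential.

# Appendix

## A Discussion on Related Work

**Periodic Orbits Beyond the EOS.** Chen and Bruna [2] prove convergence to a two-cycle for two scalar factors and study matrix factorization partly through experiments. Moon [11] reaches the range $1<\eta\sigma<\sqrt5-1$ for two-layer rank-one factorization. Litman [9] describes the local birth of two-cycles. MacDonald et al. [12] and MacDonald and Vidal [10] prove local convergence with a simple top Hessian eigenvalue. Case 1 of Appendix B.2 is a linear counterpart of their result. Cases 2 and 3, where top eigenvalues nearly coincide, are what allow $p\ge2$.

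**Scalar Models.** Hofmann [5] studies balanced chains through Singer's theory [17], and also treats successive spectral edges and an alignment threshold. He locates the second period doubling at $\kappa=\sqrt5-1$ for depth two, and numerically near $1.25$ for infinite depth. Our Lemma 1 uses the same classical method. The contraction of scalar imbalance appears in [2, 4, 13].

**Small Initialization.** Learning one mode at a time is the picture proposed by Li, Luo and Lyu [14] and by Jacot et al. [6]. The use of a homogeneous flow for the first escape follows [6, 7]. We use this picture as a tool, and prove the version needed for large steps and oscillating modes. The delay in Theorem 2 is analogous to delayed loss of stability in slow–fast systems [15].

## B Deferred Proofs

Standard facts (F1)–(F4) are stated in Appendix B.7.

### B.1 Proof of Lemma 1

Rescale so that $\sigma=\sigma_i=1$ and $\eta=2\kappa/L$. We have $\phi'\ge1$ exactly when $w^L\le(L-1)/(2L-1)$, and $\phi$ is strictly concave for larger $w$. Thus $\phi$ is unimodal on $(0,\infty)$, with $\phi'(1)=1-2\kappa$.

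Put $g=\phi\circ\phi$. If $\kappa>1/2$, let $\hat w<1$ be the other positive preimage of $1$, and put $J=[\hat w,1]$. Orbits starting in $(0,\hat w)$ increase until they enter $J$.

**(b)** Write a positive two-cycle as $u=me^a$, $u'=me^{-a}$ with $a>0$. Its equations
$$u-u'=\eta u^{L-1}(u^L-\sigma)=\eta u'^{\,L-1}(\sigma-u'^{\,L}) \tag{3}$$
are equivalent to
$$\eta m^{2L-2}=\frac{2\sinh a\,\cosh((L-1)a)}{\sinh La},\qquad \frac{\sigma}{m^L}=R(a):=\frac{\cosh((2L-1)a)}{\cosh((L-1)a)}. \tag{4}$$
Eliminating $m$ gives
$$\kappa=\frac{L\sinh a\,\cosh((2L-1)a)}{\sinh La}\,R(a)^{1-2/L}.$$
Since $\sinh La/\sinh a=\sum_{k=0}^{L-1}\cosh((L-1-2k)a)$, both factors increase strictly. So $\kappa$ increases from $1$ to $\infty$, with $\kappa=1+c_La^2+O(a^4)$ and $c_L>0$. This proves existence and uniqueness.

Factor $g(w)-w=(w-1)(w-u)(w-u')K(w)$. Since $g'(1)-1\sim4c_La^2$, we have $K\to-4c_L$ as $(w,a)\to(1,0)$. Hence $\mu-1=(u-1)(u-u')K(u)\sim-8c_La^2$.

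**(a)** If $\kappa\le1/2$, then $\phi$ is increasing and lies above the diagonal on $(0,1)$, so orbits converge monotonically. If $1/2<\kappa<1$, there is no positive two-cycle, so $g(w)>w$ on $(0,1)$. As $g\le1$ on $J$, its orbits there increase to $1$.

**(c)** Concavity gives $\phi'(u)<1-2\kappa$, so $|\phi'(u')|<1/(2\kappa-1)<1$. In particular $u'^{\,L}>2/5$. By (3) and the AM–GM inequality,
$$u-u'\ge2\kappa(u-1),\qquad u-u'\ge2\kappa\,u'^{\,3(L-1)/2}(1-u').$$
Together these give $(2\kappa-1)u'^{\,3(L-1)/2}\le1$. Thus $2\kappa-1<(5/2)^{3(L-1)/(2L)}$, which is always below $4$ and is below $3$ when $L=4$.

For $L=3$, suppose that $k=2\kappa-1\ge2$. Then $u'^{\,3}\le1/k$, and
$$\phi'(u')\ge1-\tfrac{k+1}{3}\max(0,5/k-2)\ge\tfrac12\ge\tfrac1k,$$
a contradiction. So $\kappa<\min(5,L)/2$. In particular $\eta<1$.

Put $\psi=\phi-\mathrm{id}$ and $y=(2L-1)w^L$. Direct calculation gives
$$2\phi'\phi'''-3\phi''^2=2\psi'''-\eta^2L(L-1)w^{2L-6}\big[4y^2-2(L-3)y+(L-1)(L-2)\big].$$
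The bracket is positive. Also
$$\psi'''=\eta(L-1)w^{L-4}\big[(L-2)(L-3)-2(2L-3)y\big]$$
is negative for $w\ge w_0:=8^{-1/L}$. We have $\phi(w_0)<1$, because $7\kappa/32<3/4\le Lw_0(1-w_0)$. Hence $\hat w>w_0$, and $g$ has negative Schwarzian derivative on $J$. It equals $1$ at both endpoints, has a single critical point, which is a minimum, and fixes only $u'$ and $1$.

Let $I$ be the component containing $u'$ of the set of points whose $g$-orbits stay in $\operatorname{int}J$ and tend to $u'$. Then $g(\partial I)\subset\partial I$. Suppose that $g$ swaps the endpoints. Then $I$ does not contain the critical point, so $g^2$ is increasing on $\bar I$ and fixes both endpoints and $u'$. Its derivative equals $1$ somewhere on each side of $u'$, and equals $\mu^2<1$ at $u'$. This contradicts (F1).

Therefore one endpoint is the fixed point $1$, and the other is its preimage $\hat w$. So $I=\operatorname{int}J$, which proves (c). We record two consequences. All points near $1$, other than $1$, converge to the cycle. An orbit starting in $[\delta,1)$ that lands on $1$ does so within a bounded number $N_\delta$ of steps.

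**(d)** Put $z=\phi(u)/u$ and $s=\sigma_j/\sigma_i\in[0,1)$. On $\mathcal V_{ii}$, the eigenvalues of $DF$ are $\phi'(u)$ on constant vectors and $2-z$ on vectors of sum zero. On $\mathcal V_{ij}$, with entries $b_\ell=(W_\ell)_{ij}$ and $c_\ell=(W_\ell)_{ji}$, the quadratic part of $f$ is
$$(u^L-1)u^{L-2}\sum_{\ell<L}c_\ell b_{\ell+1}+\tfrac12u^{2L-2}(b_1^2+c_L^2)-su^{L-2}b_1c_L.$$
So the eigenvalues of $DF$ are $z$ on the gauge directions $c_\ell=b_{\ell+1}$, then $2-z$ on $c_\ell=-b_{\ell+1}$, and $1-\eta u^{L-2}(u^L\mp s)$ on $b_1=\pm c_L$. The eigenvectors do not depend on $u$. Over the cycle, the multipliers other than the gauge ones are therefore
$$\mu,\qquad5-4\cosh2a,\qquad1-2q\cosh La+q^2,\quad q=\eta m^{L-2}(1\mp s). \tag{5}$$
From $5/2>u'^{\,-L}=e^{La}R(a)\ge e^{La}\cosh La$ we obtain $e^{La}<2$. Also $0<q<2$, because $\eta,m<1$. Hence all numbers in (5) lie in $(-1,1)$. Define $e^{-2\gamma_i}$ as their largest modulus. ∎

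### B.2 Proofs for Stability: Cases (a)–(c) of Theorem 1

Assumption 1 follows from Lemma 1(b) in cases (a) and (b), and is assumed in (c). Assumption 2 concerns two modes at a time, so we may take $d=2$. In case (c) it follows from Lemma 1(d) by continuity in $\sigma_j^{1/L}$ at zero.

For (a) and (b), rescale so that $\eta=2/L$. By (4), an oscillating mode has the form $u(a)=m(a)e^a$. Both $m$ and its target value are even analytic functions of $a$, equal to $1$ at zero. The sign of $a$ records the phase, and $a\to0$ as $\kappa\to1$.

The second mode is either stationary at $v\in[0,1)$, in which case we set $b=0$, or equal to $u(b)$ with $|b|<|a|$, in which case we set $v=1$. Write
$$\bar\theta=[1,v],\qquad\mathbf d=[a,b],\qquad\varrho=|(a,b)|.$$
The two points of the cycle are $\theta=\bar\theta+\mathbf d+O(\varrho^2)$ and $\theta'=\bar\theta-\mathbf d+O(\varrho^2)$. Their Jacobians on $\mathcal V_{12}$ are symmetric matrices $P,P'=P_0\pm P_1+P_2+O(\varrho^3)$, where $P_k$ has degree $k$ in $(a,b)$. Thus
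$$\Pi:=P'P=P_0^2+A+\Pi_2+O(\varrho^3),$$
where $A=P_0P_1-P_1P_0$ is skew and $\Pi_2=P_0P_2+P_2P_0-P_1^2$ is symmetric.

**An exact identity.** Let $\xi_1,\dots,\xi_{L-1}$ be $2\times2$ matrices with zero diagonal, let $\xi_0=\xi_L=0$, and put
$$(\xi\theta)_\ell=\xi_\ell W_\ell-W_\ell\xi_{\ell-1}.$$
In the tied case require $\xi_{L-\ell}=-\xi_\ell^\top$. Skew $\xi$ give the gauge directions, which $\Pi$ fixes.

Differentiating the invariance $\langle\nabla f(\theta),\xi\theta\rangle=0$, as in [8], gives $\nabla^2f\,\xi\theta=-\xi^\top\nabla f$. With $G=\theta-\theta'$ and symmetric $\xi$, this reads $P\xi\theta=\xi\theta+\xi G$ and $P'\xi\theta'=\xi\theta'-\xi G$. Consequently
$$\langle\xi\theta',(\Pi-I)\xi\theta\rangle=-2|\xi G|^2. \tag{6}$$

Let $\mathcal K\subset\mathcal V_{12}$ be the kernel of the derivative of $W_{L:1}$ at $\bar\theta$, and let $\mathcal N$ be its orthogonal complement. The map $\xi\mapsto\xi\bar\theta$ is injective, and is onto $\mathcal K$ by counting dimensions. The matrix $P_0$ is the identity on $\mathcal K$ and the scalar $1-\frac2L\sum_{k=0}^{L-1}v^{2k}$ on $\mathcal N$. Let $\varsigma$ be one minus the square of this scalar. Then $\varsigma>0$ for $v<1$, and $A$ exchanges $\mathcal K$ and $\mathcal N$.

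For symmetric $\xi$, let $x=\xi\bar\theta$ and let $n$ be the $\mathcal N$-component of $\xi\mathbf d$. The terms of degree two in (6) give
$$\langle x,\Pi_2x\rangle-2\langle n,Ax\rangle+\varsigma|n|^2=-8|\xi\mathbf d|^2. \tag{7}$$
The right side is negative if $\xi\ne0$ and $\varrho\ne0$, as one sees at the first nonzero $\xi_\ell$.

**Case 1: $b=0$ and $v\le v_0<1$.** The eigenvalues of $\Pi$ near $1-\varsigma$ lie inside the unit disc. The spectral subspace for the eigenvalues near $1$ is the graph of $x\mapsto Ax/\varsigma+O(a^2)$ over $\mathcal K$. On it, $\Pi-I$ acts, up to $O(|a|^3)$, as the symmetric operator with quadratic form
$$\langle x,\Pi_2x\rangle-|Ax|^2/\varsigma.$$
This operator annihilates the gauge directions at $\bar\theta$, since $\Pi$ fixes those at $\theta$. On the complementary subspace given by symmetric $\xi$, the form equals, by (7),
$$-8|\xi\mathbf d|^2-|Ax-\varsigma n|^2/\varsigma<0.$$
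Stability follows for small $a$, uniformly in $v\le v_0$. This proves (b).

**Case 2: tied, with both modes oscillating.** Here $v=1$ and $P_0^2=I$. The space $\mathcal N$ is spanned by $\mathbf n=(E,\dots,E)$, where $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

For $x\in\mathcal K$ we have $\sum_\ell x_\ell=0$. Put $Y=\sum_\ell\ell x_\ell$ and $E'=\operatorname{diag}(a,b)$. Then
$$D^2W_{L:1}[x,\mathbf n]=\sum_\ell\big((L-\ell)Ex_\ell+(\ell-1)x_\ell E\big)=YE-EY,$$
and the same holds with $\mathbf d,E'$ in place of $\mathbf n,E$. Since $E$ and $E'$ are symmetric,
$$D^3f[x,\mathbf n,\mathbf d]=L\operatorname{tr}\big(E(YE'-E'Y)+E'(YE-EY)\big)=0.$$
Thus $P_1$ preserves $\mathcal K$ and $\mathcal N$. It follows that $A=0$ and that $\Pi_2$ commutes with $P_0$. By (7), $\Pi_2$ is negative definite on $\mathcal K$ modulo gauge directions.

On $\mathcal N$, the value of $\Pi_2$ is a quadratic form in $(a,b)$ that is symmetric in its two arguments. When $b=\pm a$ the target is a multiple of the identity, so conjugating all layers by one rotation commutes with $F$.

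- If $b=a$, then $\mathbf n$ is conjugate to $[1,-1]$, so $\Pi\mathbf n=\mu\mathbf n$.
- If $b=-a$, conjugation gives a curve of two-periodic points tangent to $\mathbf n$, so $\Pi\mathbf n=\mathbf n$.

The form is therefore $-2c_L(a+b)^2$. This proves stability for small $\varrho$ outside any fixed cone around the line $b=-a$.

Inside a narrow such cone, write $(a,b)=t(1+s,-1+s)$. Modulo gauge directions, $(\Pi-I)/t^2$ is analytic in $(t,s)$. It has one simple eigenvalue $e(t,s)$ near zero, and its other eigenvalues have real part at most $-c$. We have $e(t,0)=0$ and $e(0,s)=-8c_Ls^2$.

Exchanging the modes and shifting time by one step sends $(a,b)$ to $(-b,-a)$ and preserves the spectrum. Hence $e$ is even in $s$, and
$$e(t,s)=-s^2\big(8c_L+O(t)\big).$$
The singular values are distinct, so $s\ne0$. Stability follows for small $t$, however small $s$ is.

**Case 3: tied, with $b=0$ and $v$ near $1$.** Now $\varsigma\asymp1-v$, so Case 2 gives $A=O(|a|\varsigma)$. Let $x$ be a unit vector orthogonal to the gauge directions. Since $A$ is skew, Case 2 at $b=0$ and continuity give
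$$\langle x,(\Pi-I)x\rangle\le-\varsigma|x_{\mathcal N}|^2-ca^2,\qquad|(\Pi-I)x|^2\le2\varsigma^2|x_{\mathcal N}|^2+C(a^2\varsigma^2+a^4).$$
Thus $|\Pi x|<1$ when $a$ is small and $v_0\le v<1$, for some $v_0$ depending only on $L$. The three cases together prove (a). ∎

### B.3 Proofs for the Escape from the Origin

Let $\mathbf e=[1,0,\dots,0]$, and write
$$W_\ell=\begin{pmatrix}w_\ell&b_\ell^\top\\c_\ell&X_\ell\end{pmatrix}.$$
The *slice* $\{c_\ell+b_{\ell+1}=0\text{ for }\ell<L\}$ is the orthogonal complement of the gauge directions at $\mathbf e$. Near the positive ray through $\mathbf e$, a unique small gauge rotation generated by mixing the first hidden unit with the others brings any network to the slice. This retraction is analytic. It commutes with scaling and with the gauge group of the reduced problem.

Write a point of the slice as $w\mathbf e+y$ with $y\perp\mathbf e$, and put $\omega=|y|/w$. Its *remaining block* is $X=(X_\ell)$. Let $\nu=((c_\ell,b_{\ell+1})_{\ell<L},X)$ collect all weights attached to the other hidden units.

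The Hessian $\mathcal H=\nabla^2h(\mathbf e)$ preserves the slice. By the calculation in Lemma 1(d), its eigenvalues on $y$ are among $-\sigma_1$, $0$ and $\pm\sigma_j$ for $j\ge2$. It vanishes on $X$ and equals $-\sigma_1$ on the rest of $\nu$. The ray and the subspace $\{\nu=0\}$ are invariant. Hence, for small $w$ and $\omega$, a GD step followed by the retraction satisfies
$$\begin{aligned}
w_+&=w+\eta\sigma_1w^{L-1}\big(1+O(\omega+w)\big),\\
y_+&=y+\eta w^{L-2}\big(\mathcal Hy+O((\omega+w)|y|)\big),\\
\nu_+&=\nu+\eta w^{L-2}\big(\mathcal H\nu+O((\omega+w)|\nu|)\big).
\end{aligned} \tag{8}$$
The flow (1) satisfies the corresponding differential equations for all $w>0$, with $\omega$ in place of $\omega+w$. Put $\beta=(1-\sigma_2/\sigma_1)/2$.

#### Proof of Proposition 1

*Almost every orbit reaches $\{h>0\}$.* In the tied case, $h=\operatorname{tr}(W_{L/2:1}MW_{L/2:1}^\top)$ is positive almost everywhere. In the untied case, $h$ is affine in each entry, so (1) preserves volume. Since $\frac{d}{d\tau}|\Xi|^2=2Lh$, the points of a centered ball whose orbits keep $h\le0$ form a forward invariant set of finite volume. By Poincaré recurrence, almost all of them are recurrent. But $h$ increases strictly outside its critical set, which is null. So this invariant set is null.

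*Almost every orbit blows up along $\mathbf e$.* The direction $\Xi/|\Xi|$ follows a reparametrized gradient ascent of $h$ on the sphere. Once $h>0$, we therefore have $h\ge c|\Xi|^L$, and the norm blows up in finite time. The spherical time $\int|\Xi|^{L-2}d\tau$ diverges. By (F2), the direction converges to a point with $\nabla h(\theta)=\chi\theta$ and $\chi>0$.

At this point, the identity $W_{\ell+1}^\top\nabla_{\ell+1}h=\nabla_\ell h\,W_\ell^\top$ gives $W_{\ell+1}^\top W_{\ell+1}=W_\ell W_\ell^\top$. The layers therefore have compact singular value decompositions $W_\ell=Q_\ell DQ_{\ell-1}^\top$ with a common $D$. The equations for $W_1$ and $W_L$ say that the columns of $Q_L$ and $Q_0$ are singular pairs of $M$ with positive singular values. In the tied case we also get $Q_{L-\ell}=Q_\ell$, by induction on $\ell$. So the point is a gauge copy of a diagonal network with $\sigma_jw_j^{L-2}=\chi$ on its support.

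If the support has at least two elements, $\nabla^2h$ has the eigenvalue $(L-1)\chi>\chi$ on a vector tangent to the sphere. If the support is $\{j\}$ with $j>1$, it has the eigenvalue $\chi\sigma_1/\sigma_j>\chi$ in $\mathcal V_{1j}$. Both eigenvectors are tied. By (F3), these points attract only a null set. Thus almost every orbit enters, up to gauge, a fixed narrow sector $\{\omega<\omega_*\}$.

*The remaining block converges.* In the sector, $\omega w^\beta$ is nonincreasing, so $\int w^{L-2}\omega\,d\tau<\infty$. The third equation of (8) then shows that $\nu$ is bounded and that $X$ has a limit $\tilde\Xi$.

With $\log w$ as time, $y/w$ solves an autonomous analytic equation. The same bounds hold uniformly for small complex initial values, so $\tau_1$ and $\tilde\Xi$ are analytic on the sector. At $y=0$ we have $\partial\tilde\Xi/\partial X=I$. Hence $\Xi\mapsto\tilde\Xi$ is a submersion almost everywhere, and preimages of null sets are null.

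Put $\mathcal G=\mathcal P$ if $M=0$. Otherwise, let $\mathcal G$ consist of the points whose orbits enter the sector and whose $\tilde\Xi$ lies in the set $\mathcal G$ of the reduced problem. By induction, $\mathcal G$ is open and has full measure. Finally, diagonal networks have blow-up times $1/((L-2)\sigma_iw_i^{L-2})$, and so realize every increasing sequence. ∎

**Lemma 2 (Discrete Escape).** *Let $M\ne0$ and $\Xi\in\mathcal G$. For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. Fix $0<\delta\le\epsilon'$, and suppose that*
$$|\theta_0/\alpha-\Xi|\le\epsilon',\qquad\theta_{t+1}=F(\theta_t)+e_t,\qquad\sum_t|e_t|\le\epsilon'\alpha.$$
*For small $\alpha$, there is a time $t_0$ with $|t_0/T-\tau_1|\le\epsilon$ at which, up to gauge,*
$$\theta=w\mathbf e+o(1),\qquad\delta\le w\le2\delta,\qquad|\nu|\le C\alpha,\qquad|X/\alpha-\tilde\Xi|\le\epsilon.$$
*Up to that time, $|\theta_t|\le C\delta$, $\sum|\theta_t|^{L-1}\le C\delta$ and $\sum|\theta_t|^{L-2}=O(\log(1/\alpha))$. The constant $C$ is independent of $\delta$.*

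*Proof.* Take $\epsilon_1\ll\epsilon$. Choose a time within $\epsilon_1$ of $\tau_1$ at which the flow has $\omega\le\epsilon_1$, $w\ge1/\epsilon_1$, $|\nu|\le C$ and $|X-\tilde\Xi|\le\epsilon_1$. The sequence $\theta_t/\alpha$ is an Euler scheme for (1) with step $1/T$ and total error at most $\epsilon'+o(1)$. For small $\epsilon'$, it satisfies the same bounds within a factor of two at the corresponding step $t'$.

From $t'$ on, use (8) with added errors $O(|e_t|)$, until $w$ first reaches $\delta$ at time $t_0$. Put $s_t=\eta\sigma_1w_t^{L-2}$. While $\omega<\omega_*$, we have $w_{t+1}\ge(1+s_t/2)w_t-C|e_t|$, so $w_t\ge w_{t'}/2$. The quantity $\omega w^\beta$ increases by at most $C|e_t|w_t^{\beta-1}$ per step. Therefore
$$\omega_t\le C\epsilon_1(w_{t'}/w_t)^\beta.$$
The iterates thus stay in the sector, and $\omega_{t_0}=o(1)$. Telescoping $w$, $w^{-\beta}$, $w^{2-L}$ and $\log w$ gives, respectively,
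$$\sum s_tw_t\le C\delta,\qquad\sum s_t\omega_t\le C\epsilon_1,\qquad t_0-t'\le C\epsilon_1T,\qquad\sum s_t=O(\log(1/\alpha)).$$
By the third line of (8), $|\nu|\le C\alpha$ throughout, and $X$ changes by at most $C(\epsilon_1+\delta+\epsilon')\alpha$. ∎

### B.4 Proofs for the Stationary Modes

For $1\le k\le r$, let $\theta^k=[\sigma_1^{1/L},\dots,\sigma_k^{1/L},0,\dots,0]$, and let $\theta^0=0$. Split every matrix after coordinate $k$, so that $M=M_1\oplus M_2$. Let $X$ denote the lower right blocks of the layers and $B$ all their off-diagonal blocks. Let $\nu$ denote all weights attached to hidden units of index greater than $k$. With $W=W_{L:1}$, put
$$Q=(W^{11}-M_1,\,W^{12},\,W^{21}),\qquad\chi=|B|\,(|B|+|X|)^{L-1}.$$

**Lemma 3 (Decoupling Near a Saddle).** *Near $\theta^k$,*
$$|\theta_+-\theta|\le C(|Q|+|\nu|^{L-1}),\qquad|\nu_+-\nu|\le C(|Q||\nu|+|\nu|^{L-1}), \tag{9}$$
$$\theta_+=\theta-\eta\big(0\oplus\nabla\tilde f(X)\big)+O(|Q|+\chi), \tag{10}$$
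$$Q_+=\Lambda Q+O\big(|\theta-\theta^k||Q|+\min(|\nu|^{L-1},\chi)\big). \tag{11}$$
*The operator $\Lambda$ is symmetric. If $\kappa_1<1$, then $\|\Lambda\|<1$. If $k=1$, $\kappa_1>1$ and Assumption 1 holds, then $\Lambda$ is invertible, has the simple eigenvalue $1-2\kappa_1$, and has its other eigenvalues in $(-1,1)$. The eigenvalues of $DF(\theta^k)$ are $1$ and those of $\Lambda$.*

*Proof.* Let $Z(Y)=Y^{22}-Y^{21}(Y^{11})^{-1}Y^{12}$ be the Schur complement. Block elimination gives
$$Z(YY')=Z(Y)\big(I+Y'^{21}(Y'^{11})^{-1}(Y^{11})^{-1}Y^{12}\big)^{-1}Z(Y').$$
Each $Z(W_\ell)$ is both $O(|\nu|)$ and $X_\ell+O(|B|^2)$. Consequently
$$Z(W)=O(|\nu|^L),\qquad Z(W)=X_{L:1}+O(|B|\chi).$$
These are orders of vanishing of analytic functions, so they may be differentiated.

Put $U=W^{21}(W^{11})^{-1}W^{12}$ and $q(Q)=\frac12|Q|^2-\langle M_2,U\rangle+\frac12|U|^2$. Then
$$f=q(Q)+\tfrac12|Z(W)-M_2|^2+\langle Z(W),U\rangle.$$
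Thus $f-q(Q)$ equals a constant plus $O(|\nu|^L)$, and also equals $\tilde f(X)+O(|B|\chi)$.

A path through the network that enters a hidden unit must also leave it, so $\partial_\nu Q=O(|\nu|)$. Also $\partial_XQ=O(|B|)$. Differentiation now gives (9)–(11), with $\Lambda=I-\eta\,DQ\,DQ^\top\nabla^2q(0)$ evaluated at $\theta^k$. This operator is symmetric, with eigenvalues among
$$1-\eta\sum_{\ell=1}^L\sigma_i^{2(L-\ell)/L}\sigma_j^{2(\ell-1)/L}\quad(i,j\le k),\qquad1-\eta\sigma_i^{1-2/L}(\sigma_i\pm\sigma_j)\quad(i\le k<j).$$
The coefficients of $\eta$ lie in $(0,S_1]$, which settles the case $\kappa_1<1$. The case $k=1$ follows from $\kappa_1<L/2$ and the nonexceptionality of $\eta$. The last assertion holds because $L\ge3$. ∎

We also need the following observation. The subspace $\{\nu=0\}$ is invariant. At its diagonal points, $DF$ is the identity on $X$ and does not couple $X$ to other coordinates. Therefore:

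**(O)** *If $\nu=O(\alpha)$, then a bounded number of steps, taken within $o(1)$ of diagonal networks with $\nu=0$, keep $\nu=O(\alpha)$ and change $X$ by $o(\alpha)$.*

**Proposition 2 (Stationary Modes).** *Suppose that $\kappa_1<1$ and $\theta_0/\alpha\to\Xi\in\mathcal G$. Up to gauge, $\theta_t\to\theta^k$ uniformly for $t/T$ in compact subsets of $(\tau_k,\tau_{k+1})$. The iterates stay in a fixed compact set for $O(T)$ steps.*

*Proof.* Let $\Xi_k$ be obtained by applying $\Xi\mapsto\tilde\Xi$ a total of $k$ times. We prove the following by induction. For each $\epsilon>0$ there is $K$ such that, for small $\alpha$, at some time with $|t/T-\tau_k|\le\epsilon$ and in some gauge,
$$\theta=\theta^k+o(1),\qquad|B|\le K\alpha,\qquad Q=o(\alpha),\qquad|X/\alpha-\Xi_k|\le\epsilon. \tag{12}$$
This is trivial for $k=0$, where $B$ and $Q$ are absent. Let $k<r$, and assume (12) with the accuracy $\epsilon'$ that Lemma 2 requires for the reduced problem.

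Let $\Sigma$ be the running sum of $(|B|+|X|)^{L-1}$. By (11), $\sum|Q|\le o(\alpha)+C\sum\chi$. So the errors in (10) total at most $o(\alpha)+C\Sigma\sup|B|$. While $\Sigma\le\sqrt\delta$, with $\delta$ small depending on $K$, it follows that $|B|\le2K\alpha$ and that the errors total at most $\epsilon'\alpha$.

Apply Lemma 2 to $X$, replacing the errors by zero once $\Sigma$ exceeds $\sqrt\delta$. The lemma gives $|X|\le C\delta$ and $\Sigma\le C\delta+o(1)$, so this replacement never occurs. We arrive within $o(1)$ of a diagonal network with $w_{k+1}\in[\delta,2\delta]$. Split now after coordinate $k+1$. Then $\nu=O(\alpha)$, and $X/\alpha$ is close to $\Xi_{k+1}$.

By Lemma 1(a), a bounded number of steps leads to a small neighborhood of $\theta^{k+1}$. For the next $O(\log(1/\alpha))$ steps, (9) and (11) give $\nu=O(\alpha)$, and $|Q|\le C\lambda^n+O(\alpha^{L-1})$ at the $n$-th step. For any fixed $N$, apply (O) to the first $N$ of these steps. By (9), the remaining steps move $\theta$ by $O(\lambda^N)+o(1)$ and $X$ by $O(\lambda^N\alpha)+o(\alpha)$.

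Since $N$ is arbitrary, we reach $\theta=\theta^{k+1}+o(1)$ and $Q=O(\alpha^2)$, with $X$ changed by $o(\alpha)$. The two blocks of $B$ outside $\nu$ are $O(\alpha^2)$, because
$$W^{12}=W_L^{11}\cdots W_2^{11}W_1^{12}+O(|\nu|^2),$$
and similarly for $W^{21}$. This proves (12) for $k+1$.

For $k=r$ we have $\nabla\tilde f=O(|X|^{2L-1})$, so (10) and (11) keep $B$ and $X$ of order $\alpha$ for $O(T)$ steps. The proposition follows because $\epsilon$ and $\delta$ are arbitrary. ∎

### B.5 Proofs for the Oscillating Modes

An oscillating mode could be delayed near its unstable fixed point. We must exclude long delays for each mode in turn, so we track the distribution of the remaining block.

Call a family of gauge-invariant sets $E_\alpha$ *thin* if $\operatorname{vol}E_\alpha\le e^{-cT}$ for some $c>0$ and all small $\alpha$. Call a random initialization $\theta_0(\alpha)$ *admissible with limit $\Xi$* if the following hold.

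- $\Xi\in\mathcal G$ almost surely.
- $\theta_0/\alpha\to\Xi$ in probability, up to gauge.
- $\Pr(\theta_0\in E_\alpha)\to0$ for every thin family.

If $\Xi$ has a density, then $\alpha\Xi$ is admissible, by Proposition 1 and absolute continuity.

**Proposition 3 (Splitting Off an Oscillating Mode).** *Suppose that $\kappa_1>1$, Assumption 1 holds, and $\theta_0$ is admissible. Let $\tau'\in(\tau_1,\tau_2)$ be a continuous gauge-invariant function of $\Xi$, and put $t'=\lfloor\tau'T\rfloor$. There is an admissible initialization $X'$ of the reduced problem whose limit is the reduced flow from $\tilde\Xi$ at time $\tau'-\tau_1$. For each $\epsilon>0$, with probability tending to one and up to gauge,*
$$\big|\theta_{t'}-[\rho_1^\pm]\oplus X'\big|\le e^{-\gamma_1(\tau'-\tau_1-\epsilon)T}. \tag{13}$$
*With probability tending to one, the iterates up to $t'$ lie in a fixed compact set, are within $\epsilon$ of $0$ before $(\tau_1-\epsilon)T$, and are within $\epsilon$ of $\mathcal C_1$ after $(\tau_1+\epsilon)T$.*

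*Proof.* At an arbitrarily small cost in probability, restrict $\Xi$ to a compact subset of $\mathcal G$. By a finite covering, Lemma 2 applies there with a common small $\delta$. Fix a small ball $\mathcal U$ around $\theta^1$. By Lemma 3, $F$ is a diffeomorphism on the ball of twice its radius. Finitely many gauge copies of this larger ball suffice to contain every gauge copy of $\mathcal U$.

*Step 1: thin sets pull back to thin sets.* Call an initial segment of an orbit *regular* if it consists of the escape in Lemma 2, then boundedly many steps in a fixed compact set, then $o(T)$ steps in a gauge copy of $\mathcal U$, then boundedly many further steps. The bounds are uniform, and any of the last three parts may be empty.

During the escape, $F$ is injective and $\log|\det DF|\ge-C|\theta|^{L-2}$. Pulling back through it multiplies volume by at most a power of $1/\alpha$. Pulling back through the stay in $\mathcal U$ multiplies volume by $e^{o(T)}$. Each other step preserves thinness by (F4). There are polynomially many choices of the durations. Hence the initial points with a regular segment ending in a given thin family form a thin family.

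*Step 2: long delays are unlikely.* The symmetric matrix $DF(\theta^1)$ has one eigenvalue below $-1$ and all others in $[-1,1]$. A cone around the unstable eigenvector is therefore invariant and expanded near $\theta^1$. Two points differing by a multiple of that vector separate geometrically while they stay nearby.

By Fubini's theorem, the points that stay in a gauge copy of $\mathcal U$ for $n$ steps have volume at most $Ce^{-cn}$. By Step 1, for each $\epsilon_1>0$, the probability that a stay of length $\epsilon_1T$ begins within $N_\delta$ steps after $t_0$ tends to zero. Letting $\epsilon_1$ decrease slowly, we may assume that all such stays have length $o(T)$.

*Step 3: arrival near the cycle.* Fix $\delta'>0$. We claim that a regular segment leads to a point $w\mathbf e+o(1)$ with $|w-\rho_1^-|\le\delta'$, with $\nu=O(\alpha)$, and with $X$ changed by $o(\alpha)$ since $t_0$. By compactness, it suffices to check this along sequences for which $w_{t_0}$ converges.

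If the scalar orbit of the limit tends to the cycle, the claim follows from (O). Otherwise, by Lemma 1(c), that orbit lands on $\sigma_1^{1/L}$ within $N_\delta$ steps. Then $\theta_{t_a}=\theta^1+o(1)$ and $|\nu_{t_a}|\le K\alpha$ at some time $t_a$.

Let $t_b$ be the last time of the ensuing stay in $\mathcal U$. Then $t_b-t_a\to\infty$ and $t_b-t_a=o(T)$. Summing the stable part of (11) forward and the unstable part backward gives
$$|Q_t|\le C\big(\lambda^{t-t_a}|Q_{t_a}|+\lambda^{t_b-t}|Q_{t_b}|+\sup|\nu|^{L-1}\big).$$
The same estimate holds on every initial part of the stay. So $\sum|Q_t|$ is small for as long as $|\nu|\le2K\alpha$, and (9) shows that this bound on $\nu$ persists.

For each fixed $N$, (9) now gives
$$|\theta_{t_b-N}-\theta^1|\le C\lambda^N+o(1),\qquad|X_{t_b-N}-X_{t_a}|\le C\lambda^N\alpha+o(\alpha).$$
Any limit of $\theta_{t_b}$ thus has a backward orbit converging geometrically to $\theta^1$. By (F3), that orbit lies in the strong unstable manifold, which is a segment of the invariant ray. The limit is not $\theta^1$, since the next step leaves $\mathcal U$. Its scalar orbit therefore converges to the cycle. Apply (O) from time $t_b-N$, and let $N\to\infty$. This proves the claim.

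*Step 4: exponential alignment.* Pass to the slice, which changes $X$ by $o(\alpha)$, and write $\theta=([\rho_1^\pm]\oplus X)+\zeta$. Write $\nu=(\nu',X)$. The sets $\{\zeta=0\}$ and $\{\nu=0\}$ are invariant. Together with the linearization (5), this shows that two steps have the form
$$\zeta\mapsto\big(\Lambda'+O(|\zeta|+|X|)\big)\zeta,\qquad\nu\mapsto\big((5-4\cosh2a)\nu',\ \tilde F^2(X)\big)+O(|\zeta||\nu|),$$
where $\|\Lambda'\|\le e^{-2\gamma_1}$.

So $\zeta$ decays geometrically, and the errors in the second formula are summable. Using (O) for the first $N$ steps and this decay afterwards, the errors in $X$ total $o(\alpha)$. Hence $X/\alpha$ follows the reduced flow and stays bounded until $t'$. Since $|\zeta|+|X|$ becomes $o(1)$, the decay rate of $\zeta$ is at least $\gamma_1-o(1)$.

Let $X'$ be the remaining block at time $t'$, or zero on the negligible event that it is undefined. The accuracy in Lemma 2 was arbitrary. We have thus proved everything except that $X'$ avoids thin sets.

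*Step 5: the remaining block avoids thin sets.* Consider two orbits in the slice that start with the same $\zeta$, of size $O(\delta')$, and satisfy $|X|\le C\alpha$ for $n=O(T)$ steps. By Step 4, this constant $C$ can be chosen independently of $\delta'$. In norms adapted to the two phases of the cycle, their differences satisfy
$$|\Delta\zeta_{t+1}|\le\lambda|\Delta\zeta_t|+C\delta'\lambda^t|\Delta X_t|,$$
$$|\Delta X_{t+1}-\Delta X_t|\le C(T^{-1}+\delta'\lambda^t)|\Delta X_t|+C|\Delta\zeta_t|.$$
The first inequality gives $\sum|\Delta\zeta_t|\le C\delta'\max|\Delta X_t|$. Gronwall's inequality, applied backward to the second, gives
$$\max|\Delta X_t|\le C\big(|\Delta X_n|+\delta'\max|\Delta X_t|\big).$$
For small $\delta'$ we obtain $|\Delta X_0|\le C|\Delta X_n|$.

For each initial $\zeta$ and each $n$, the initial blocks $X$ sent into a thin set $E_\alpha$ therefore have volume at most $C\operatorname{vol}E_\alpha$. Integrate over $\zeta$ and sum over $n$. The resulting subset of the slice is invariant under the stabilizer of $\mathbf e$, so its gauge saturation has comparable volume and is thin. Steps 1 and 3 now give $\Pr(X'\in E_\alpha)\to0$. ∎

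### B.6 Proofs of the Main Theorems

#### Proof of Theorem 2

We use induction on $p$, for all admissible initializations. We include the assertion that the iterates stay in a fixed compact set until time $(\min(\tau_*,1/\epsilon)-\epsilon)T$. The case $p=0$ is Proposition 2. If $p=r=1$, apply Proposition 3 with $\tau'=\tau_1+1/\epsilon$.

Otherwise, apply Proposition 3 with $\tau'=\tau_2-\epsilon_1(\tau_2-\tau_1)$. Compare $\theta_t$ with the exact GD orbit
$$\bar\theta_t=[\rho_1(t)]\oplus\tilde F^{\,t-t'}(X').$$
The reduced problem has escape times $\tau_{k+1}-\tau'$, the same rates $\gamma_i$, and a value of $\Gamma$ that is no larger. By induction, with probability tending to one, $\bar\theta_t$ is bounded on the relevant time interval. It lies within $o(1)$ of the appropriate $\mathcal C_k$, except on boundedly many intervals of total length $o(T)$.

The spectral radius formula gives an $n$ with $\|D(F^n)\|\le e^{(\Gamma+\epsilon_1)n}$ near $\bigcup_k\mathcal C_k$. The exceptional intervals contribute a factor $e^{o(T)}$. By (13), for as long as the two orbits remain close,
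$$|\theta_t-\bar\theta_t|\le\exp\big(-\gamma_1(\tau'-\tau_1)T+(\Gamma+\epsilon_1)(t-t')+o(T)\big).$$
For small $\epsilon_1$, this is exponentially small throughout the interval in the theorem, outside an event of arbitrarily small probability. This completes the induction.

The inequality $\tau_r<\tau_*$ is automatic if $r\le2$ or $\Gamma=0$. In general it holds when the gaps $\tau_{i+1}-\tau_i$ decrease fast enough. By Proposition 1, it therefore holds on a nonempty open subset of $\mathcal G$. ∎

#### Proof of Theorem 1

Cases (a)–(c) were verified in Appendix B.2, so it remains to prove convergence.

First, $\Gamma=0$. At a diagonal point of $\mathcal C_k$, the blocks $\mathcal V_{ij}$ with $i\le\min(k,p)$ are controlled by Assumption 2 if $i<j\le k$, and by Lemma 1(d) otherwise. The other blocks belong to a reduced problem that is either at the origin or has all $\kappa_i<1$. Their eigenvalues lie in $[-1,1]$ by Lemma 3.

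By Theorem 2, GD therefore enters any given neighborhood of $\mathcal C_r$ with probability tending to one. We show that every orbit starting within a small distance $\epsilon$ of $\mathcal C_r$ converges.

Up to gauge, the nearby cycle is $R_t\oplus\bar X$, where $R_t=[\rho_1(t),\dots,\rho_p(t)]$. The block $\bar X$ is a zero of the reduced loss, with $\|\nabla^2\tilde f(\bar X)\|=S_{p+1}<2/\eta$. A small gauge rotation puts any nearby network in the form $(R_t\oplus X)+\zeta$, where $\zeta\in\bigoplus_{i\le p,\,j\ge i}\mathcal V_{ij}$ is orthogonal to the gauge directions.

The set $\{\zeta=0\}$ is invariant. By Assumption 2 and Lemma 1(d), the two-step linearization in $\zeta$ has spectral radius less than $1$. So, while $X$ stays near $\bar X$,
$$|\zeta_t|\le C\epsilon\lambda^t,\qquad X_{t+1}=\tilde F(X_t)+O(\epsilon\lambda^t),$$
and the successive gauge corrections are also $O(\epsilon\lambda^t)$.

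We finish with the finite-length argument of [1]. For a large constant $K$, put
$$V_t=\tilde f(X_t)+K\epsilon^2\lambda^{2t},\qquad g_t=|\nabla\tilde f(X_t)|+\epsilon\lambda^t.$$
The descent lemma gives $V_t-V_{t+1}\ge cg_t^2$, and (F2) gives $V_t^\vartheta\le Cg_t$. By concavity,
$$V_t^{1-\vartheta}-V_{t+1}^{1-\vartheta}\ge cg_t.$$
The path of $X_t$ therefore has length at most $CV_0^{1-\vartheta}$, which is small. So $X_t$ never leaves the neighborhood, and it converges to a zero of $\tilde f$. The gauge corrections are summable, so the even and odd iterates both converge, and (2) follows. ∎

### B.7 Auxiliary Results

We used the following standard facts.

**(F1) Minimum principle [17].** Negativity of the Schwarzian derivative is preserved under composition. For a map with negative Schwarzian derivative, the absolute value of the derivative has no positive interior local minimum.

**(F2) Łojasiewicz's inequality (see [1]).** If $g$ is real analytic near $x_0$, then $|g-g(x_0)|^\vartheta\le C|\nabla g|$ near $x_0$, for some $\vartheta\in[1/2,1)$. Every orbit of an analytic gradient flow on a compact analytic manifold converges.

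**(F3) Invariant manifolds [16].** Consider a fixed point of a smooth local diffeomorphism. Orbits that stay near it lie in a local center-stable manifold. By a countable covering, the orbits of a smooth flow that converge to equilibria with an unstable eigenvalue form a null set. Backward orbits that converge geometrically to the fixed point lie in its strong unstable manifold, which is the unique local invariant manifold tangent to the expanding eigenspace.

**(F4) Polynomial preimages.** Let $F$ be a polynomial map with $\det DF\not\equiv0$, and let $K$ be compact. There are $C,b>0$ such that $\operatorname{vol}(K\cap F^{-1}E)\le C(\operatorname{vol}E)^b$ for measurable $E$. Indeed, the sublevel estimate for nonzero polynomials gives $\operatorname{vol}(K\cap\{|\det DF|<s\})\le Cs^{b'}$ for some $b'>0$. By the area formula and Bézout's bound, the rest of the preimage has volume at most $C\operatorname{vol}E/s$. Take $s=(\operatorname{vol}E)^{1/2}$. This applies to the GD map because $DF(0)=I$.
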